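\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Variance Calibration\\ for Comparing Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When one dataset is used to score many adaptively chosen models, what matters is often the differences between scores, and these can have much smaller variance than the scores themselves. Feldman and Steinke (COLT 2018) answer $k$ adaptive statistical queries from $n$ samples with error $\tilde O(k^{1/4}/\sqrt n)$ times the standard deviation, plus an additive term $\tilde O(\sqrt k/n)$. For individual answers, other algorithms make the additive term negligible. We determine, up to logarithmic factors, how far such guarantees extend to comparisons between answers.

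For differences of two answers the additive term cannot be improved. Any algorithm that separates the constant queries $0$ and $1$ can be forced to give answers $\tilde\Omega(\sqrt k/n)$ apart to two nearly identical queries. Removing the additive term altogether requires $2^{\Omega(k)}$ samples. We match the lower bound with an efficient algorithm for which every difference of answers has error $\tilde O(1/\sqrt n)$ times the standard deviation of that difference, plus $\tilde O(\sqrt k/n)$.

For comparisons among three answers, the best coefficient of the standard deviation jumps to $\tilde\Theta(\sqrt{k/n})$, the rate of sample splitting, unless the additive term is so large that variance plays no role.
\end{abstract}

\section{Introduction}

In adaptive data analysis \cite{DFHPRR15a,HU14}, an algorithm holds $n$ independent samples from an unknown distribution $\cP$ on a domain $\X$. An analyst submits statistical queries $\psi_1,\dots,\psi_k:\X\to[0,1]$ one at a time, and after each receives an estimate $v_j$ of the mean $\cP[\psi_j]$. Later queries may depend on earlier answers, so the analyst can steer them toward the peculiarities of the sample.

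On fresh data, the error of an estimate is proportional to the standard deviation $\sd(\psi_j)$ under $\cP$. Feldman and Steinke \cite{FS18} obtained a guarantee of this kind under adaptivity by scaling Gaussian noise to the empirical variance. With constant probability, all their answers satisfy
\begin{equation}\label{eq:fs}
|v_j-\cP[\psi_j]|\le \tau\cdot\sd(\psi_j)+\beta,\qquad
\tau=O\Big(\frac{(k\ln k)^{1/4}}{\sqrt n}\Big),\quad \beta=O\Big(\frac{\sqrt{k\ln k}}{n}\Big).
\end{equation}
The additive term $\beta$ looks like an artifact of the method. The stable median algorithm of the same authors \cite{FS17} reduces it to any positive value at a cost logarithmic in $1/\beta$.

One motivation given for \eqref{eq:fs} is that the difference between two predictors often has small variance. However, \eqref{eq:fs} does not let the analyst benefit from this by subtracting two answers. Even when the same query is asked twice, the answers may differ by about $\tau\cdot\sd(\psi_j)$. Submitting every difference separately takes order $k^2$ queries, and the resulting estimates need not come from any one list of scores. Empirical means of non-adaptive queries have no such defect: each difference is automatically as accurate as its own variance allows. We ask whether this property can survive adaptivity, and with what $\tau$ and $\beta$.

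\subsection{Our Contributions}

Put $\psi_0\equiv0$ and $v_0=0$, and write $e_j=v_j-\cP[\psi_j]$ for the error of the $j$th answer.

\begin{defn}[Accuracy for pairs and triples]
An algorithm is \emph{$(\tau,\beta)$-accurate for pairs} if, for every finite domain, distribution and analyst, with probability at least $2/3$,
\[
|e_j-e_l|\le\tau\cdot\sd(\psi_j-\psi_l)+\beta\qquad\text{for all }0\le j,l\le k.
\]
It is \emph{$(\tau,\beta)$-accurate for triples} if, in the same sense,
\[
\Big|e_j-\frac{e_l+e_{l'}}2\Big|\le\tau\cdot\sd\Big(\psi_j-\frac{\psi_l+\psi_{l'}}2\Big)+\beta\qquad\text{for all }0\le j,l,l'\le k.
\]
\end{defn}

Taking $l'=l$ shows that the second notion implies the first. Taking $l=0$ in the first gives a guarantee of the form \eqref{eq:fs}. We characterize both notions.

\begin{thm}[Main Theorem]\label{thm:main}
Let $0\le\tau\le1$, $0<\beta\le1/16$ and $k\ge C\ln^3(1/\beta)$. Up to factors polylogarithmic in $k/\beta$, the number of samples necessary and sufficient for $(\tau,\beta)$-accuracy is
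\[
\frac{\sqrt k}{\beta}+\min\Big\{\frac1{\tau^2},\frac1{\beta^2}\Big\}\ \text{ for pairs,}
\qquad
\frac{\sqrt k}{\beta}+\min\Big\{\frac k{\tau^2},\frac1{\beta^2}\Big\}\ \text{ for triples.}
\]
\end{thm}

Throughout, $C$ denotes a sufficiently large absolute constant. The theorem has three main parts. The first shows that the additive term in \eqref{eq:fs} is unavoidable for pairs, even if $\tau$ is polynomially large.

\begin{thm}[Lower bound for pairs]\label{thm:pairs}
Suppose an algorithm is $(\tau,\beta)$-accurate for pairs, where $\tau\ge0$ is arbitrary.
\begin{enumerate}
\item[(a)] If $0<\beta\le1/16$, then $k\le C\,(\beta n+\ln(1/\beta))^2\,\ln(2+\tau^2/\beta)$.
\item[(b)] If $0\le\beta\le1/(40n)^2$, then $k\le C\ln(2n(1+\tau))$.
\end{enumerate}
\end{thm}

So the price of a small additive term is nearly linear in $1/\beta$ for pairs, while it is at most logarithmic for individual answers. The contrast is sharpest at $\beta=0$ and constant $\tau$. Individual adaptive queries then need $O(k\log k)$ samples, by median-of-means on fresh batches. Pairs of non-adaptive queries need $O(k)$ samples, because empirical means have expected total squared error at most $k/n$ on an orthonormal basis for the span of the centered queries. By (b), pairs of adaptive queries need $2^{\Omega(k)}$ samples.

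The second part shows that, once the additive term is allowed, adaptivity costs only logarithmic factors.

\begin{thm}[Upper bound for pairs]\label{thm:upper}
For $n,k\ge2$ there is a polynomial-time algorithm that is $(\Lambda/\sqrt n,\ \Lambda\sqrt k/n)$-accurate for pairs, where $\Lambda=\operatorname{polylog}(nk)$.
\end{thm}

The third part shows that this stops at two answers.

\begin{thm}[Lower bound for triples]\label{thm:triples}
If $k\ge17$ and an algorithm is $(\tau,\beta)$-accurate for triples, then
\[
\frac{3\tau}{\sqrt k}+\beta\log_2k\ge\frac1{20\sqrt n}.
\]
\end{thm}

In particular, for large $k\le n^{0.99}$ no algorithm extends \eqref{eq:fs} to triples. Longer combinations are no harder than triples: our matching upper bounds hold simultaneously for all $\sum_jc_j\psi_j$ with $\sum_j|c_j|\le2$.

\subsubsection{Near-duplicate queries and Lipschitz errors}

Known attacks on adaptive queries rely on the algorithm estimating the attack queries accurately. We need to attack a subpopulation of mass $p\approx\sqrt k/n$. When $\tau\gg\sqrt p$, accuracy for individual answers permits the algorithm to ignore such a subpopulation entirely. Our attack relies on the algorithm's earlier answers instead. Bisection finds two nested queries that differ on a set $J$ of mass $p$ and whose answers differ by at least $p/2$. From then on, a query that nearly coincides with either of the two must receive nearly the same answer as that one. This is the marking condition of a fingerprinting code on $J$. Since $J$ contains only about $\sqrt k$ samples, the code forces a violation.

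For the upper bound, accuracy for pairs says that the error is Lipschitz, up to additive slack, in the pseudometric $\sd(\psi_j-\psi_l)$. The algorithm must extend this Lipschitz function online, although it knows neither the function nor the pseudometric. We give a procedure that halves the slack and adds only $\tilde O(1/\sqrt n)$ to the Lipschitz constant. It checks polynomially many constraints, but only $O(k)$ checks report a violation, and this keeps its sample cost low. We apply it logarithmically many times, starting from the answers $v_j=0$.

\subsection{Related work}

Variance-dependent guarantees for individual answers appear in \cite{FS17,FS18,SL23,Bla23}. For absolute error $\beta$, Gribelyuk et al.\ \cite{GLL26} recently showed that $\tilde O(\sqrt k/\beta+1/\beta^2)$ samples suffice. Their theorem applies to pairs, as does the bound $\tilde O(k/\tau^2+k/\beta)$ that follows from description length \cite{DFHPRR15b}. At $\beta=\tau^2$ and $k=1/\tau^2$, both give $\tilde O(1/\tau^4)$ samples, whereas Theorem~\ref{thm:main} gives $\tilde\Theta(1/\tau^3)$. The subroutine in Section~\ref{sec:tester} uses the architecture of \cite{GLL26}: a hierarchy of reweighted samples whose neighboring levels are compared by the sparse vector technique. We need a variance-sensitive version for threshold tests, so we prove one in full. The extension step is in the spirit of McShane's theorem \cite{McS34}.

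The closest lower bounds are those of Hardt and Ullman \cite{HU14} and Steinke and Ullman \cite{SU15}. Running the latter attack on a small subpopulation gives $n=\Omega(\sqrt k/(\tau^2+\beta))$, already for individual answers. Theorem~\ref{thm:pairs} is new when $\beta\ll\tau^2$, where its analogue for individual answers is false. We use the one-time pads of these works, and like them we need a domain of size exponential in $k$. The second phase of our attack is the interactive fingerprinting code of \cite{SU15}, which builds on \cite{Tar08,BUV14}. Theorem~\ref{thm:triples} adapts the averaging attack on empirical means \cite{DFHPRR15a,BH15} to arbitrary algorithms.

Paired comparisons are recommended practice in model evaluation \cite{Mil24}. Mania et al.\ \cite{MMS19} show that assumed similarity among models reduces overfitting. We make no assumption on the queries, and we know of no earlier study of simultaneous variance-dependent accuracy for differences of adaptive answers.

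\section{Notation, Definitions, \& Key Properties}

For a function $g$ and a sample $S$, we write $\cP[g]$ and $S[g]$ for the true and empirical means. Variances are taken under $\cP$. As usual, the analyst may depend on $\cP$. If $|g|\le1$ is fixed and $S\sim\cP^m$, then the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}\label{eq:mgf}
\E\exp\big(m(S[g]-\cP[g]-\cP[g^2])\big)\le1.
\end{equation}

\subsection{Differential Privacy}

An algorithm $M$ is $(\eps,\delta)$-private if $\Pr[M(s)\in E]\le e^\eps\Pr[M(s')\in E]+\delta$ for all events $E$ and all datasets $s,s'$ differing in one element. For an interactive algorithm, this is required of the transcript against every analyst. A real function of the dataset has sensitivity $\Delta$ if changing one element changes its value by at most $\Delta$.

\begin{lem}[Sparse vector; {\cite[Section 3.6]{DR14}}]\label{lem:sv}
Let $U\le T$ and $0<\eps,\delta\le1/2$. There is an $(\eps,\delta)$-private algorithm that answers yes or no to up to $T$ adaptively chosen functions of sensitivity $\Delta$, and halts after its $U$th yes. With probability at least $1-\delta$, it says yes only to values at least $-\alpha$ and no only to values at most $\alpha$, where $\alpha=O(\Delta\sqrt U\ln^{3/2}(T/\delta)/\eps)$.
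\end{lem}

We call $U$ the \emph{budget}. We also use the fact that $k$ adaptive empirical means on $n$ samples are $(1,\delta)$-private after adding independent Gaussian noise of standard deviation $C\sqrt{k\ln(1/\delta)}/n$ \cite{BS16}.

\subsection{Generalization in expectation}

The next lemma combines two standard arguments. Description length controls the small values of a function, as in \cite{DFHPRR15b,FS18}, and privacy controls the large ones.

\begin{lem}\label{lem:gen}
Let an $(\eps,\delta)$-private algorithm, with $\eps\le1$, map $S\sim\cP^m$ to a function $G:\X\to[-B,B]$. Suppose it has at most $e^I$ possible outputs for each fixing of its coins. Let $H(x)=\min\{x^2,\eps|x|\}$. Then
\[
\E\big[S[G]-\cP[G]\big]\le2\,\E\,\cP[H(G)]+I/m+2\delta B.
\]
\end{lem}
\begin{proof}
Write $G=G_1+G_2$ with $G_1=G\cdot\mathbf 1[|G|\le\eps]$. Fix the coins, sum \eqref{eq:mgf} over the possible $G_1$, and apply Jensen's inequality. This gives $\E[S[G_1]-\cP[G_1]]\le\E\,\cP[G_1^2]+I/m$.

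Let $g$ be the positive or negative part of $G_2$. Exchanging one element of $S$ with a fresh sample and using privacy gives $\E\,S[g]\le e^\eps\E\,\cP[g]+\delta B$ and $\E\,\cP[g]\le e^\eps\E\,S[g]+\delta B$. Hence $\E[S[G_2]-\cP[G_2]]\le2\eps\,\E\,\cP[|G_2|]+2\delta B$. Finally, $G_1^2+2\eps|G_2|\le2H(G)$.
\end{proof}

\section{Near-Duplicate Queries \& Lower Bounds}

\subsection{The attack}

The following statement assumes no accuracy at all.

\begin{thm}[Near-duplicate attack]\label{thm:attack}
Let $h\ge0$ and $K\ge1$ be integers, $p=2^{-h}$ and $0<\gamma\le1/2$. Suppose that $n$ balls thrown uniformly into $2^h$ bins leave at most $K$ in every bin with probability at least $0.99$, and that $k\ge h+CK^2\ln(1/\gamma)$.

For every algorithm there are a distribution and an analyst, asking Boolean queries with $\psi_1\equiv1$, such that the following holds with probability at least $0.97$. Either $v_1<1/2$, or there are $0\le j,l\le k$ with
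\[
\Pr_{X\sim\cP}[\psi_j(X)\ne\psi_l(X)]\le\gamma p\qquad\text{and}\qquad|v_j-v_l|\ge p/4.
\]
\end{thm}

\begin{proof}
Let $N\ge2K/(\gamma p)$ be a multiple of $2^h$, and let $\X=[N]\times\{0,1\}^k$. Draw independent uniform keys $z_1,\dots,z_N\in\{0,1\}^k$, and let $\cP$ be uniform on the points $(i,z_i)$. It suffices to prove the claim on average over the keys. Let $Q\subseteq[N]$ be the set of indices in the sample.

\emph{Phase 1: bisection.} Let $\chi_a(i,y)=\mathbf 1[i\le a]$ and let $V(a)$ be the answer to $\chi_a$. Thus $\chi_0=\psi_0$ and $V(0)=0$. The analyst first asks $\chi_N$, and we may assume $V(N)\ge1/2$. Starting from $(0,N]$, it asks for $V$ at the midpoint of the current interval and keeps the half over which $V$ increases more. After $h$ steps it has an interval $J=(a,b]$ with
\[
|J|=pN,\qquad V(b)-V(a)\ge p/2.
\]
This is one of $2^h$ fixed disjoint intervals, so $|Q\cap J|\le K$ except with probability $0.01$. Condition on a sample and a first phase for which this holds.

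\emph{Phase 2: fingerprinting.} Put
\[
s=\frac1{10^4K},\qquad R=\lceil s^{-2}\ln(200/\gamma)\rceil,\qquad q_0=\frac1{4K},\qquad\theta_0=\arcsin\sqrt{q_0}.
\]
Each $i\in J$ has a score $Z_i$, initially $0$, and is \emph{active} while $Z_i\le2sR$. The analyst runs $R$ rounds of Figure~\ref{fig:attack}, so it asks $1+h+R\le k$ queries in total.

\begin{figure}[ht]
\begin{framed}
\begin{enumerate}
\item With probability $1/3$ each, set $q=0$, set $q=1$, or set $q=\sin^2\theta$ for $\theta$ uniform in $[\theta_0,\pi/2-\theta_0]$.
\item Draw independent $c_i\sim\mathrm{Bernoulli}(q)$ for the active $i\in J$. Set $c_i=1$ for $i\le a$, and $c_i=0$ for all remaining $i$.
\item Ask $\psi_j(i,y)=c_i\oplus z_{i,j}\oplus y_j$, where $j$ is the number of this query.
\item Let $Y=\mathbf 1[v_j\ge(V(a)+V(b))/2]$.
\item If $0<q<1$, add $Y(c_i-q)/\sqrt{q(1-q)}$ to $Z_i$ for each active $i$.
\end{enumerate}
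\end{framed}
\caption{One round of the second phase.}\label{fig:attack}
\end{figure}

On the support of $\cP$ we have $\psi_j(i,z_i)=c_i$. Call a round a \emph{miss} if $q\in\{0,1\}$ and $Y\ne q$. In a miss with $q=0$, the query equals $\chi_a$ on the support and its answer is at least $V(a)+p/4$. In a miss with $q=1$, it differs from $\chi_b$ on the support only at inactive indices of $J$, and its answer is at most $V(b)-p/4$. So it suffices to show that at most $\gamma|J|$ indices become inactive and that some round is a miss.

The query reveals only the bits $c_i\oplus z_{i,j}$, and for $i\notin Q$ these are fresh uniform bits. Given the past, $Y$ therefore depends on $(q,c)$ only through the bits $c_i$ with $i\in Q$ active.

\emph{Few indices become inactive.} Every score increment has magnitude at most $2\sqrt K\le1/s$. For $i\in J\setminus Q$ it has conditional mean $0$ and variance at most $1$. The final score thus satisfies $\E e^{sZ_i}\le e^{s^2R}$. Inactive scores are frozen, so
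\[
\Pr[i\text{ becomes inactive}]\le e^{s^2R-2s^2R}\le\gamma/200.
\]
By Markov's inequality, at most $\gamma|J|/2$ such indices become inactive, except with probability $0.01$. The set $Q\cap J$ contributes at most $K\le\gamma|J|/2$ more.

\emph{Some round is a miss.} Fix the past before a round and let $g(q)=\Pr[Y=1\mid q]$. This is the expectation of a fixed $[0,1]$-valued function of at most $K$ independent $\mathrm{Bernoulli}(q)$ bits. Differentiating gives
\[
q(1-q)g'(q)=\E\Big[Y\sum_{i\in Q\text{ active}}(c_i-q)\ \Big|\ q\Big].
\]
Also $|g(q_0)-g(0)|$ and $|g(1-q_0)-g(1)|$ are at most $Kq_0=1/4$. The conditional probability of a miss is $\mu=(g(0)+1-g(1))/3$.

Let $W=\sum_{i\in Q\cap J}Z_i$ and $\kappa=1/(3(\pi-4\theta_0))\ge1/10$. Since $dq=2\sqrt{q(1-q)}\,d\theta$, the expected increase of $W$ in this round is
\[
2\kappa\int_{\theta_0}^{\pi/2-\theta_0}\sqrt{q(1-q)}\,g'(q)\,d\theta
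=\kappa\big(g(1-q_0)-g(q_0)\big)\ge\kappa\big(\tfrac12-3\mu\big).
\]
Let $r$ be the round of the first miss, or $R$ if there is none. The sum of $\mu$ over rounds $1,\dots,r$ has expectation at most $1$. Hence the value of $W$ after round $r$ has expectation at least $\kappa(\E r/2-3)$. On the other hand, we always have
\[
W\le K(2sR+2\sqrt K)\le4KsR=4R/10^4.
\]
It follows that $\E r\le0.008R+6\le0.01R$, so a miss occurs except with probability $0.01$.
\end{proof}

\subsection{Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Consider any $p=2^{-h}>8\beta$ and put $\gamma=1/(16+256\tau^2/p)$. Suppose the answers are accurate for pairs. Then $v_1\ge1-\beta>1/2$. Moreover, Boolean queries that disagree on mass at most $\gamma p$ satisfy
\[
|v_j-v_l|\le\gamma p+\tau\sqrt{\gamma p}+\beta<\frac p{16}+\frac p{16}+\frac p8=\frac p4.
\]
So the conclusion of Theorem~\ref{thm:attack} fails, and $k<h+CK^2\ln(1/\gamma)$ for every $K$ that satisfies the condition on bins.

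For (a), choose $p\in(8\beta,16\beta]$ and $K=\lceil6np\rceil+h+7$. Some bin receives $K$ or more balls with probability at most $2^h(enp/K)^K\le2^{h-K}<0.01$. Here $K=O(\beta n+\ln(1/\beta))$ and $\ln(1/\gamma)=O(\ln(2+\tau^2/\beta))$.

For (b), choose $p\in(1/(200n^2),1/(100n^2)]$ and $K=1$. Two balls collide with probability at most $n^2p\le0.01$. Both $h$ and $\ln(1/\gamma)$ are $O(\ln(2n(1+\tau)))$.
\end{proof}

\subsection{Triples}

Let $a=1/(20\sqrt n)$ and consider a coin whose bias is uniform in $\{1/2-a,1/2+a\}$. The KL divergence between the two coins is at most $9a^2$. By Pinsker's inequality, the two laws of $n$ tosses are within total variation distance $1/8$. Any estimate of the bias thus has error less than $a$ with probability at most $9/16$. In particular, accuracy for pairs requires
\begin{equation}\label{eq:coin}
\tau/2+\beta\ge a.
\end{equation}
Accuracy for triples forces these unavoidable errors to survive averaging.

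\begin{proof}[Proof of Theorem~\ref{thm:triples}]
Let $m=2^r\in(k/34,k/17]$. Let $\cP$ be a product of $16m$ such coins with independently chosen biases. The analyst first asks for the $16m$ coordinates. In expectation at most $9m$ answers have error less than $a$. So with probability at least $1-9/14>1/3$, at least $2m$ errors have magnitude at least $a$, and $m$ of these have the same sign.

The analyst, who knows $\cP$, places those $m$ queries at the leaves of a complete binary tree. For each internal node it asks the average of the two children. This takes fewer than $17m\le k$ queries in all. With positive probability the tree is built and the answers are accurate for triples. In that case each node's error is within $\beta$ of the average of its children's errors, because the corresponding standard deviation is zero. The error at the root then has magnitude at least $a-r\beta$. The root query has standard deviation at most $1/(2\sqrt m)\le3/\sqrt k$. Hence $a\le3\tau/\sqrt k+(r+1)\beta$, and $r+1\le\log_2k$.
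\end{proof}

\section{Analysis of our Algorithm}

We first build a subroutine that tests the signs of many means, provided it seldom answers yes. We then use it to halve the additive term.

\subsection{A variance-sensitive sign test}\label{sec:tester}

\begin{prop}\label{prop:test}
Let $U\ge2$ be a power of two, $T\ge U$, $0<\lambda\le U^{-1/2}$ and $0<\zeta<1$. There is an algorithm that uses $n$ samples to answer the question ``is $\cP[f]>0$?'' for up to $T$ adaptively chosen $f:\X\to[-1,1]$, stopping after its $U$th yes. With probability at least $1-\zeta$ it does not abort earlier, and it answers correctly whenever
\[
|\cP[f]|>\lambda\Var(f)+\frac A{\lambda n}.
\]
Here $A\ge1$ is a fixed polynomial in $\ln(Tn)$ and $1/\zeta$.
\end{prop}

\begin{proof}
Let $D=\log_2U$. Split the sample into blocks $S_0,\dots,S_D$ of size $m=\lfloor n/(D+1)\rfloor$. (If $m=0$, the requirement is vacuous for $A\ge D+1$.) Set
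\[
\eps=\frac1{32D},\quad\eta=\frac\lambda{130D},\quad\delta=\frac\zeta{4(D+1)Um},\quad
A_0=\frac{CD\ln^{3/2}(T/\delta)}\zeta,\quad\alpha=\frac{A_0}{\eta m}.
\]
Let $\Phi(x)=8x^2$ for $|x|\le\eps$ and $\Phi(x)=16\eps|x|-8\eps^2$ otherwise. With $H$ as in Lemma~\ref{lem:gen},
\begin{equation}\label{eq:phi}
\Phi\ge8H,\qquad|\Phi'|\le\frac1{2D},\qquad\Phi(x+y)\le\Phi(x)+\Phi'(x)y+8y^2.
\end{equation}

We run instances $\SV_0,\dots,\SV_D$ of Lemma~\ref{lem:sv} with privacy parameters $(\eps/2,\delta/3)$ and budgets $U_i=U/2^i$. The instance $\SV_0$ reads $S_0$, and for $i\ge1$ the instance $\SV_i$ reads $S_{i-1}$ and $S_i$. We maintain functions $G_1,\dots,G_D$, initially zero, and weights $w_i=1+\Phi'(G_i)$. The purpose of $w_i$ is to make $S_{i-1}$ imitate $S_i$. Figure~\ref{fig:test} gives the procedure.

\begin{figure}[ht]
\begin{framed}
Set $g_D=f$. For $i=D,D-1,\dots,1$:
\begin{enumerate}
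\item For $\sigma=+1$ and then $\sigma=-1$, submit to $\SV_i$ the value
\[
\sigma\big(S_i[g_i]-S_{i-1}[w_ig_i]\big)-8\eta S_{i-1}[g_i^2]-2\alpha.
\]
\item On a yes, add $\sigma\eta g_i$ to $G_i$. Abort if this was the $U_i$th yes of $\SV_i$; otherwise restart step 1 with the new $w_i$.
\item When both signs receive no, set $g_{i-1}=w_ig_i$.
\end{enumerate}
Submit $S_0[g_0]$ to $\SV_0$ and return its answer.
\end{framed}
\caption{Testing the sign of $\cP[f]$.}\label{fig:test}
\end{figure}

By \eqref{eq:phi}, $|g_i|$ and $|w_ig_i|$ are at most $2|f|$. Each instance thus receives at most $4T$ tests, each of sensitivity at most $36/m$. Since $1/\eta\ge\sqrt U$, each instance is accurate to within $\alpha$ except with probability $\delta$.

\emph{Stability.} All the functions above are determined by the queries and the answers of the instances. Fix $i$ and regard the blocks other than $S_i$ as coins. At most two instances read $S_i$. Changing their inputs one after the other shows that the whole transcript is $(\eps,\delta)$-private in $S_i$. For fixed coins, the transcript is determined by the positions at which those instances say yes. It therefore takes at most $e^{I_i}$ values, where $I_i=2U_i\ln(4T+1)$.

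\emph{Aborts are rare.} Fix $i\ge1$ and let $W=S_i[G_i]-S_{i-1}[G_i+\Phi(G_i)]$, which is initially zero. By \eqref{eq:phi}, an update increases $W$ by at least
\[
\eta\Big(\sigma\big(S_i[g_i]-S_{i-1}[w_ig_i]\big)-8\eta S_{i-1}[g_i^2]\Big).
\]
This is always at least $-36$, and is at least $\eta\alpha=A_0/m$ if $\SV_i$ is accurate.

Let $G$ be the final value of $G_i$, so $|G|\le2U$, and put $\omega=I_{i-1}/m+4\delta U$. Apply Lemma~\ref{lem:gen} to $G$ on $S_i$ and to $-G$ on $S_{i-1}$. Adding the results gives
\[
\E\big[S_i[G]-S_{i-1}[G]\big]\le4\,\E\,\cP[H(G)]+2\omega.
\]
Apply it also to $-H(G)$ on $S_{i-1}$. Since $2H(H(G))\le2\eps H(G)\le H(G)/2$, this gives
\[
\E\,\cP[H(G)]\le2\,\E\,S_{i-1}[H(G)]+2\omega.
\]
As $\Phi\ge8H$, the final value of $W$ satisfies $\E W\le10\omega$. Let $\pi_i$ be the probability that $\SV_i$ is accurate and exhausts its budget. Then
\[
\frac{A_0U_i}m\,\pi_i\le10\omega+36\delta U\le\frac{40U_i\ln(4T+1)+76}m,
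\]
so $\pi_i\le\zeta/(2D)$.

\emph{Accuracy.} With everything except $S_i$ fixed, at most $Te^{I_i}$ functions $f$ can ever be submitted. Apply \eqref{eq:mgf}, Markov's inequality and a union bound, with $g=f^2$ for $i<D$ and $g=\pm\eta f$ for $i=D$. Except with probability $(D+1)\delta$, every submitted $f$ satisfies
\begin{align*}
\eta S_i[f^2]&\le2\eta\cP[f^2]+\frac{\eta(I_i+\ln(T/\delta))}m\le2\eta\cP[f^2]+\alpha\qquad(i<D),\\
|S_D[f]-\cP[f]|&\le\eta\cP[f^2]+\frac{I_D+\ln(2T/\delta)}{\eta m}\le\eta\cP[f^2]+\alpha.
\end{align*}
Here we used $\eta^2U\le1$ and $U_D=1$. The failure probabilities so far sum to at most $2(D+1)\delta+\zeta/2\le\zeta$. Suppose no failure occurs. The two final no answers at level $i$ give
\[
|S_i[g_i]-S_{i-1}[g_{i-1}]|\le32\eta S_{i-1}[f^2]+3\alpha\le64\eta\cP[f^2]+35\alpha.
\]
Sum over $i$, and include the errors of $S_D$ and $\SV_0$. If the returned answer is wrong, then
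\[
|\cP[f]|\le65D\eta\,\cP[f^2]+37D\alpha\le\tfrac\lambda2\Var(f)+\tfrac12|\cP[f]|+37D\alpha.
\]
Thus $|\cP[f]|\le\lambda\Var(f)+74D\alpha$, and $74D\alpha\le A/(\lambda n)$ for a suitable $A$.
\end{proof}

\subsection{Halving the additive term}

Write $d(j,l)=\sd(\psi_j-\psi_l)$, a pseudometric with values in $[0,1]$. Call estimates $u_0=0,u_1,\dots,u_k$ \emph{$(L,b)$-good} if their errors $e_j=u_j-\cP[\psi_j]$ satisfy $|e_j-e_l|\le Ld(j,l)+b$ for all $j,l$.

\begin{prop}\label{prop:halve}
Let $k\ge2$, and let $A$ be given by Proposition~\ref{prop:test} for $m$ samples, $T=12k^2m$ tests and failure probability $\zeta$. Let $L\ge0$ and $L'=L+135\sqrt{A/m}$, and suppose that
\[
\max\{450A\sqrt k/m,\ 5L'^2\}\le b\le1.
\]
There is an algorithm that uses $2m$ samples, receives adaptively chosen pairs $(\psi_j,u_j)$, and answers each with a number $u'_j$. With probability at least $1-\zeta$, if the inputs are $(L,b)$-good then the outputs are $(L',b/2)$-good.
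\end{prop}

\begin{proof}
Put $t=b/10$ and $\lambda=10A/(tm)$, and let $U\in(10k,20k]$ be a power of two. The hypothesis gives $\lambda\le U^{-1/2}\le1/2$. Group the samples into $m$ draws from $\cP^2$ and run the sign test on them. We work on the event that the sign test succeeds and the inputs are good. Outside this event the algorithm may abort if it would exceed one of the bounds below.

\emph{The tests.} Set $u'_0=0$ and write $e'_l=u'_l-\cP[\psi_l]$. Let $x$ be a candidate for $u'_j$, with error $\xi=x-\cP[\psi_j]$. Take a sign $\sigma$, an index $l<j$ and a radius $\rho\in\{L',2L',\dots,\lceil1/L'\rceil L'\}$. With $\Delta=\psi_j-\psi_l$, define
\[
f(y,y')=\sigma\big(u'_l-x+\Delta(y)\big)-\Big(\lambda+\frac{L'}{2\rho}\Big)\frac{(\Delta(y)-\Delta(y'))^2}2-\frac{L'\rho}2-2t.
\]
Writing $d=d(j,l)$, we have
\[
\cP^2[f]=\sigma(e'_l-\xi)-\lambda d^2-\frac{L'}2\Big(\frac{d^2}\rho+\rho\Big)-2t.
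\]
The variable $(\Delta(y)-\Delta(y'))^2/2$ lies in $[0,2]$ and has mean $d^2$, and its coefficient has magnitude at most $1$. Hence $\Var(f)\le(1+\sqrt2)^2d^2\le6d^2$. We will maintain $|x-u_j|\le b$ and $|u'_l-u_l|\le b$, which give $|u'_l-x|\le5$ and $|f|\le10$. We submit $f/10$ to the sign test, so the answer is correct whenever $|\cP^2[f]|>\lambda d^2+t$.

The quantity $\frac{L'}2(d^2/\rho+\rho)=L'd+L'(\rho-d)^2/(2\rho)$ is at least $L'd$. For the smallest permitted $\rho\ge d$ it is at most $L'd+L'^2/2\le L'd+t$. Therefore, for given $\sigma$ and $l$,
\begin{align}
\text{a yes for some }\rho\quad&\Longrightarrow\quad\sigma(e'_l-\xi)\ge L'd+t,\label{eq:yes}\\
\text{a no for every }\rho\quad&\Longrightarrow\quad\sigma(e'_l-\xi)\le L'd+2\lambda d^2+4t.\label{eq:no}
\end{align}

\emph{The algorithm.} A \emph{$\sigma$-scan} runs these tests over all $(l,\rho)$ and stops at the first yes. Start from $x=u_j$. While a $(+1)$-scan finds a yes, increase $x$ by $t$. If $x$ was never increased, then decrease $x$ by $t$ while a $(-1)$-scan finds a yes. Output $u'_j=x$.

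We prove two statements by induction on $j$. Both are trivial for $j=0$.
\begin{enumerate}
\item[(i)] For each sign $\sigma$ there is $i\le j$ with $\sigma e'_j\le\sigma e_i-Ld(i,j)$.
\item[(ii)] For all $l\le j$, we have $|e'_j-e'_l|\le L'd(j,l)+b/2$.
\end{enumerate}

\emph{Proof of (i).} If $x$ never moves in direction $\sigma$, take $i=j$. Otherwise consider a move in direction $\sigma$, caused by an index $l^*$. By \eqref{eq:yes}, the error $\xi$ after the move satisfies
\begin{equation}\label{eq:move}
\sigma\xi\le\sigma e'_{l^*}-L'd(j,l^*).
\end{equation}
Statement (i) for $l^*$ and the triangle inequality give $\sigma\xi\le\sigma e_i-Ld(i,j)$ for some $i\le l^*$. Applying this to the last move proves (i).

Since the inputs are good, the same inequality gives $\sigma\xi\le\sigma e_j+b$ after every move. So $x$ stays within $b$ of $u_j$, as promised. Each query therefore causes at most $10$ moves and $12$ scans. In total there are fewer than $U$ yes answers and, as $\lceil1/L'\rceil\le m$, at most $T$ tests.

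\emph{Proof of (ii).} Let $l<j$ and $d=d(j,l)$. If $2\lambda d^2>t$, then $d>t\sqrt{m/(20A)}$, so $(L'-L)d\ge3b$. Each output is within $b$ of its input, so
\[
|e'_j-e'_l|\le Ld+3b\le L'd.
\]
Now suppose $2\lambda d^2\le t$. If a $\sigma$-scan at the final $x$ found no yes, then \eqref{eq:no} gives $\sigma(e'_l-e'_j)\le L'd+5t=L'd+b/2$. When $x$ did not move, this holds for both signs and we are done. When $x$ moved in direction $\sigma$, it holds for that sign. For the opposite sign, use \eqref{eq:move} for the last move and the induction hypothesis for the pair $(l,l^*)$:
\[
\sigma(e'_j-e'_l)\le\sigma(e'_{l^*}-e'_l)-L'd(j,l^*)\le L'\big(d(l,l^*)-d(j,l^*)\big)+b/2\le L'd+b/2.\qedhere
\]
\end{proof}

\subsection{Accuracy guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=\lceil\log_2n\rceil$, $m=\lfloor n/(2B)\rfloor$ and $\zeta=1/(3B)$. We may assume $m\ge1$, since the claim is trivial for bounded $n$. With $A$ as in Proposition~\ref{prop:halve}, put
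\[
\nu=135\sqrt{A/m},\qquad b_*=\max\{450A\sqrt k/m,\ 5B^2\nu^2\}.
\]
The estimates $u_j=0$ are $(0,1)$-good. Pass each of them through a chain of independent copies of Proposition~\ref{prop:halve} on disjoint samples, and release the output of the last copy. Copy $s$ has parameters $L=(s-1)\nu$ and $b=2^{1-s}$, and is included if $2^{1-s}\ge b_*$. There are at most $B$ copies.

For each copy, the analyst and the other copies together form an adaptive source of inputs. By a union bound, the released answers are $(B\nu,b_*)$-good with probability at least $2/3$. Here $B\nu=\operatorname{polylog}(nk)/\sqrt n$ and $b_*\le\operatorname{polylog}(nk)\sqrt k/n$. All functions need to be evaluated only on the sample, so the running time is polynomial.
\end{proof}

The remaining ingredient is an upper bound for triples. Gaussian noise of fixed variance suffices.

\begin{prop}\label{prop:gauss}
For $n,k\ge2$ there is an algorithm that, with probability at least $2/3$, satisfies
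\[
\Big|\sum_jc_je_j\Big|\le O\Big(\sqrt{\frac{k\ln n}n}\Big)\cdot\sd\Big(\sum_jc_j\psi_j\Big)+O\Big(\frac{\sqrt{k\ln n\ln k}}n\Big)
\]
simultaneously for all $c$ with $\sum_j|c_j|\le2$.
\end{prop}
\begin{proof}
Add Gaussian noise to the empirical means so that the transcript is $(1,\delta)$-private with $\delta=1/(4n)$. Round each answer to the nearest element of $\{0,1/n,\dots,1\}$. With probability at least $5/6$, every answer is within $O(\sqrt{k\ln n\ln k}/n)$ of its empirical mean.

There are at most $e^I$ answer sequences, where $I=k\ln(n+1)$. Put $\eta=\sqrt{I/n}$ and
\[
G_c=\eta\cdot\frac{f_c-\cP[f_c]}{\sd(f_c)+n^{-1/2}},\qquad f_c=\sum_jc_j\psi_j.
\]
Let $c$ maximize $\Gamma=(\sum_jc_je_j)/(\sd(f_c)+\beta_0/\eta)$ over $\sum_j|c_j|\le2$, where $\beta_0=C\sqrt{k\ln n\ln k}/n\ge\eta/\sqrt n$. This choice depends only on the transcript and $\cP$, and $\Gamma\ge0$. Let $G$ be the positive multiple of $G_c$ obtained by replacing $n^{-1/2}$ with $\beta_0/\eta$ in its denominator. Then $\cP[G^2]\le\eta^2$ and $|G|\le2\sqrt I$, so Lemma~\ref{lem:gen} gives $\E\,S[G]\le4\eta^2$. For large $C$, the noise and rounding satisfy $\E\max_j|v_j-S[\psi_j]|\le\beta_0$. Hence
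\[
\E\,\Gamma\le\frac{\E\,S[G]}\eta+\frac{2\eta}{\beta_0}\,\E\max_j|v_j-S[\psi_j]|\le6\eta.
\]
By Markov's inequality, $\Gamma\le18\eta$ with probability at least $2/3$. The set of permitted $c$ is symmetric, so this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with necessity. For $\tau\le1$ and $k\ge C\ln^3(1/\beta)$, Theorem~\ref{thm:pairs}(a) gives $n=\Omega(\sqrt{k/\ln(1/\beta)}/\beta)$ for pairs, and hence for triples. The second term comes from \eqref{eq:coin} for pairs and from Theorem~\ref{thm:triples} for triples.

For sufficiency, Theorem~\ref{thm:upper} gives accuracy for pairs with $\tilde O(\sqrt k/\beta+1/\tau^2)$ samples. Proposition~\ref{prop:gauss} gives accuracy for triples with $\tilde O(\sqrt k/\beta+k/\tau^2)$ samples. Finally, with $\tilde O(\sqrt k/\beta+1/\beta^2)$ samples, Theorem~\ref{thm:upper} (or \cite{GLL26}) makes every $|e_j|$ at most $\beta/2$, which gives both kinds of accuracy for every $\tau$.
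\end{proof}

\end{document}
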